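# Scheduling of Power Demands with Exponential Deadlines: Load-Independent Variance and Asymptotically Optimal Release Policies

Claude

*Autonomous unpublished manuscript*

**Abstract.** A grid operator who may postpone power demands up to their deadlines can flatten consumption and so reduce a convex operating cost. We study the Markovian model of Koutsopoulos and Tassiulas. Unit-power demands arrive as a Poisson process, run without interruption, and have exponential durations and deadlines that the controller does not see in advance. Their main theorem states that a fixed-threshold policy, Controlled Release, approaches the cost of constant consumption as deadlines grow.

Let $\rho\ge1$ be the load, $\theta$ its fractional part, and $\delta$ the ratio of mean duration to mean deadline. First, we prove that for all $\rho$ and $\delta$ the least variance of consumption is within absolute constant factors of $\theta(1-\theta)+\min\{\rho,\sqrt\delta+\delta^2\}$. Next, we fix $\delta$ and $\theta$ and let the load grow. For a class of smooth costs that includes all powers $x^\alpha$ with $\alpha>1$, we find the exact limit of the normalized optimal excess cost and explicit policies that approach it. Finally, for a fixed load and a strictly convex cost of polynomial growth, we find the limit as $\delta\to0$ and the exact leading correction. Controlled Release is suboptimal in each regime. Its variance diverges with the load, it misses the limit at non-integer loads, and it misses the leading correction at integer loads $\rho\ge2$.

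## I. Introduction

Many electric loads need not start at the moment they are requested. With two-way communication, the operator of a smart grid can hold such demands and activate them when consumption is low. Since the marginal cost of power rises with consumption, the aim is to keep consumption as close to constant as the deadlines allow.

Holding demands has two opposite effects. A stock of waiting demands lets the operator replace each completed demand at once, which prevents valleys. The same stock produces deadline expirations, which force activations and create peaks. In this paper we determine the best balance between the two, with particular attention to large populations whose deadlines are not long.

### A. State-of-the-art

Koutsopoulos and Tassiulas [1], [2] introduced the model considered here. They showed by Jensen's inequality that the average cost is at least $C(\rho)$, where $C$ is the cost function. Their Controlled Release (CR) policy activates waiting demands whenever consumption is below a fixed threshold. Their main result [1, Theorem 3] states that the cost of CR, with an optimized threshold, tends to $C(\rho)$ as deadlines grow. It gives no rate and no guarantee for finite deadlines. Its proof sketch lets a number of servers decrease continuously to $\rho$, and we shall see that the statement needs correction when $\rho$ is not an integer. We know of no later sharpening for this model.

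Nakahira, Ferragut and Wierman [3] minimize the variance of consumption when job sizes and deadlines are known and service rates are adjustable. They find the optimal distributed policy, whose variance is proportional to the arrival rate. For centralized policies they bound the tradeoff between the variances of consumption and backlog. The case $\delta\ge1$ of our Theorem 1 uses an inequality of this kind.

The tradeoff between convex service cost and mean delay was studied by Berry and Gallager [4] and by Neely [5], who showed that a reserve of logarithmic size suffices for piecewise linear costs. Vineeth and Mukherji [6] found the orders of this tradeoff for the controlled M/M/1 queue, and showed that corners of the cost behave differently from linear pieces. These models have no forced activations, but they anticipate the two orders in Section V, and our reserve policy follows their idea.

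We also use standard ideas from average-cost control. Recursions indexed by a trial value of the optimal cost appear in George and Harrison [7], and drift control on a finite buffer in Ata, Harrison and Shepp [8]. The constant $4\pi^2$ below is the least Fisher information of a density on a unit interval; see Bickel [9].

### B. Our contribution

All results concern the unit-power Markovian model with $\rho\ge1$. The lower bounds cover all history-dependent policies that do not see durations or deadlines in advance.

- We determine the least variance of consumption *for every load and every deadline rate*, up to absolute constants (Theorems 1 and 2). For a fixed deadline rate, it is bounded independently of the load.
- We obtain *asymptotic optimality without long deadlines*. For regular costs, defined in Section IV, and fixed $\theta$ and $\delta$, the optimal cost is $C(\rho)+\frac12C''(\rho)(v+o(1))$ as $\rho\to\infty$. Here $v$ is the critical value of an explicit scalar differential equation (Theorem 3).
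- In the regime of [1], with a fixed load and long deadlines, we find the correct limit, the rate of convergence and its *exact constant*, for strictly convex costs of polynomial growth (Theorem 4).
- We quantify the loss of CR in both limits (Theorem 5).

Section II gives the model. Sections III, IV and V treat arbitrary parameters, large loads and long deadlines. Section VI examines CR, and Section VII closes with a discussion.

## II. The Model

Demands arrive as a Poisson process of rate $\lambda$. Once activated, a demand consumes one unit of power, without interruption, for an exponential time of rate $s$. Each demand has an exponential deadline of rate $d$, and it is activated at that deadline if it is still waiting. All these variables are independent.

We take $1/s$ as the time unit, so the arrival rate is $\rho=\lambda/s$ and the deadline rate is $\delta=d/s$. Throughout, $\rho\ge1$ and $\theta=\rho-\lfloor\rho\rfloor$. Let $P$ and $Q$ be the numbers of active and waiting demands, and let $N=P+Q$. The system starts empty.

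A *release* is a voluntary activation. A policy may release demands at any time, using the whole past and independent randomization. It learns a duration or a deadline only when that time ends. Thus arrivals, completions and expirations have intensities $\rho$, $P$ and $\delta Q$. Releases triggered by an event are regarded as occurring after it, one at a time.

The policy with *threshold curve* $T$, an integer sequence with $T(n)\le n$, releases whenever $P<T(N)$. CR has $T(n)=\min\{n,P_0\}$. We take $P_0$ to be an integer, since a real threshold acts as its ceiling.

We call $T$ a *staircase* if $T(0)=0$ and its increments lie in $\{0,1\}$. For a staircase, the excess $Y=P-T(N)\ge0$ evolves as follows.

- Each expiration raises $Y$ by one, and nothing else raises it.
- When $Y\ge1$, no event triggers a release. Then $Y$ drops by one exactly at an arrival with $T(N+1)>T(N)$ or a completion with $T(N)=T(N-1)$.

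### A. Cost Model

Let $C$ be convex, of at most polynomial growth. The cost of a policy is
$$J=\limsup_{\tau\to\infty}\frac1\tau\,\mathbb E\int_0^\tau C(P(t))\,dt,$$
and $J^*$ is its infimum over all policies. For $C(x)=x^2$ we write $V=J-\rho^2$ and $V^*=J^*-\rho^2$.

A demand waits no longer than its deadline. Comparison with infinite-server queues shows that, under every policy and at all times,
$$Q\le_{\rm st}{\rm Poisson}(\rho/\delta),\qquad N\le_{\rm st}{\rm Poisson}(\rho+\rho/\delta).\tag{1}$$
We may therefore choose horizons that attain the limsup and along which the time-averaged law of $(P,Q)$ converges with all its moments. From now on, $\mathbb E$ and $\Pr$ refer to this limit law, so $J=\mathbb EC(P)$. Put $r_k=\Pr(P=k)$ and $q_n=\Pr(N=n)$.

The letters $K$ and $c$ denote positive constants that may change from line to line. They are absolute in Section III. Elsewhere they may depend on the quantities held fixed.

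### B. Balance Relations

**Lemma 1.** *Under every policy, for sequences $H(n)$ and $u_n$ of polynomial growth,*
$$\mathbb E[(P-\rho)H(N)]=\rho\,\mathbb E[H(N+1)-H(N)],\tag{2}$$
$$\mathbb EP=\rho,\qquad \mathbb E[P;N=n]=\rho q_{n-1},\tag{3}$$
$${\rm Var}\,P=\mathbb E[2\rho(u_{N+1}-u_N)-u_N^2]+\mathbb E(P-\rho-u_N)^2.\tag{4}$$
*If $H\ge0$ is bounded and $|H(n+1)-H(n)|\le\eta$ for all $n$, then*
$$(k+1)\mathbb E[H(N);P=k+1]=\delta\,\mathbb E[QH(N);P=k]+R+\mathcal E,\tag{5}$$
*where $R\ge0$ and $|\mathcal E|\le\eta\,\mathbb E[\rho+P;P>k]$. Moreover, $R=0$ if no release occurs in a state with $P=k$ and $H(N)>0$.*

*Proof.* By (1), every function of the state with polynomial growth has zero long-run mean rate of change. Applying this to $F(N)$, where $F(n)-F(n-1)=H(n)$, gives (2). Constants and indicators give (3). Taking $H(n)=u_n$ and completing the square gives (4).

For (5), use the function $H(N)\mathbf 1\{P>k\}$. Completions at $P=k+1$ give the left side. Expirations at $P=k$ give the first term on the right, and releases at $P=k$ give $R$. All other changes come from arrivals or completions at $P>k$ and have size at most $\eta$. ∎

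Since $P$ is an integer with mean $\rho$, Jensen's inequality for the piecewise linear interpolant of $C$ gives
$$J\ge\bar C(\rho):=(1-\theta)C(\lfloor\rho\rfloor)+\theta C(\lfloor\rho\rfloor+1).\tag{6}$$
If $C$ is strictly convex and $\theta>0$, then $\bar C(\rho)>C(\rho)$, so no policy approaches $C(\rho)$.

## III. Scheduling at Arbitrary Loads and Deadlines

### A. Default Policy: No Scheduling

If every demand is activated on arrival, then $P$ is Poisson and $V=\rho$. We show that the best possible variance is governed by
$$\Lambda=\min\{\rho,\ \sqrt\delta+\delta^2\}.$$

### B. A Universal Lower Bound

**Theorem 1.** *For all $\rho\ge1$ and $\delta>0$, we have $V^*\ge\max\{\theta(1-\theta),\Lambda/24\}$.*

*Proof.* The first bound is (6). For the second, suppose first that $\delta\ge1$. Taking $H(n)=n-\rho$ in (2) gives
$$\rho=V+\mathbb E[(P-\rho)Q]\le V+\sqrt{V\,\mathbb EQ^2}.$$
By (1), $\mathbb EQ^2\le2\rho^2/\min\{\rho,\delta^2\}$. Hence either $V\ge\rho/2$ or $V\ge\min\{\rho,\delta^2\}/8$, and both suffice.

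Now let $\delta\le1$, and let $m$ be an integer nearest to $\rho$. Then $\mathbb E|P-m|\le\mathbb E(P-m)^2\le2V$. It follows that $\Pr(P\ne m)\le2V$ and $\mathbb E(P-\rho)^+\le2V$. By (5) with $H=1$,
$$\delta\,\mathbb E[Q;P=m]\le(m+1)r_{m+1}\le6\rho V.$$
Put $L=\lceil\rho/\sqrt\delta\rceil$. Markov's inequality and (2), with $H(n)=\min\{(n-m)^+,L\}$, give
$$1-2V-\frac{6\rho V}{\delta L}\le\Pr(P=m,\,Q<L)\le\Pr(m\le N<m+L)\le\frac{2LV}{\rho}.$$
Therefore $V\ge\sqrt\delta/12\ge\Lambda/24$. ∎

### C. An Order-Optimal Policy: Graded Release

For a parameter $A>0$, put $u_0=-\rho$ and
$$u_{n+1}=u_n+a_n,\qquad a_n=\min\Big\{1,\frac{A+(u_n^2-1/4)^+}{2\rho}\Big\}.$$
The *Graded Release* policy uses the staircase $T(n)=\lfloor\rho+u_n+1/2\rfloor$. It lowers consumption gradually as the stock of waiting demands runs down.

**Theorem 2.** *There are absolute constants $A_0$ and $K$ such that, for all $\rho\ge1$ and $\delta>0$, Graded Release with $A=A_0(\sqrt\delta+\delta^2)$ satisfies*
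$$V\le\theta(1-\theta)+K(\sqrt\delta+\delta^2).$$
*Consequently, $V^*\le\theta(1-\theta)+K\Lambda$.*

*Proof.* We first bound the queue. The number $n-T(n)$ is a rounding of $\sum_{i<n}(1-a_i)$, so it is at most the number of steps with $a_i<1$.

Such steps starting in $[-1,1]$ have total length at most $3$, and each has length at least $A/(2\rho)$. For $j\ge1$, those starting in $j<|u|\le j+1$ have total length at most $4$, and each has length at least $(A+3j^2/4)/(2\rho)$. Hence
$$Q\le\frac{6\rho}{A}+\sum_{j\ge1}\frac{8\rho}{A+3j^2/4}\le L:=\rho\Big(\frac6A+\frac{15}{\sqrt A}\Big).$$
For $A_0$ large enough, $\xi:=5\delta L/\rho\le\frac13\min\{1,\sqrt\delta\}$.

Next we bound the excess $Y$. If $Y\ge1$, then $T(N)<N$, so $a_i<1$ for some $i<N$. This gives $u_N\ge-\frac32\sqrt\rho$, and hence
$$P\ge\max\{1,\rho-\tfrac32\sqrt\rho\}\ge\rho/4.$$
Call $n$ a *corner* if $T(n-1)<T(n)=T(n+1)$. Away from corners, a positive excess drops at rate at least $\rho/4$. A corner is left at rate at least $\rho$, and every move of $N$ into a corner lowers a positive excess. Thus a sojourn of $Y$ at a level $k\ge1$ has conditional mean length at most $1/\rho+4/\rho$.

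Let $y_k=\Pr(Y=k)$. Crossings from $k$ to $k+1$ have rate at most $\delta Ly_k$, and so do the reverse crossings. Counting entries into level $k$ gives $y_k\le\xi(y_{k-1}+y_k)$. Hence $y_k\le(3\xi/2)^k$ and $\mathbb E[Y^2+Y]\le24\xi$.

Finally, let $e_n=T(n)-\rho-u_n$, so that $e_n^2\le1/4$. Comparing the nearest integer with a random integer of mean $\rho$ and variance $\theta(1-\theta)$ also gives $e_n^2\le\theta(1-\theta)+u_n^2$. By (4),
$$V\le A-\mathbb E\min\{u_N^2,\tfrac14\}+\mathbb E[e_N^2+Y^2+Y]\le A+\theta(1-\theta)+24\xi.$$
This proves the first claim. The second follows by taking the better of this policy and the default policy. ∎

If $0<\underline c\le C''\le\overline c$, then $J^*-C(\rho)$ lies between $\underline cV^*/2$ and $\overline cV^*/2$. For such costs, Theorems 1 and 2 determine the gap to the bound of [1] at all parameter values, up to factors depending only on $\underline c$ and $\overline c$.

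## IV. Scheduling at Large Loads

In this section $\delta$ and $\theta$ are fixed, and $\rho\to\infty$ through $\mathbb Z+\theta$. We call $C$ *regular* if the following hold:

- For large $x$, it is twice continuously differentiable, with $x^{-K}\le C''(x)\le x^K$.
- $C''(y)/C''(x)\to1$ whenever $x\to\infty$ and $y/x\to1$.

Examples are $x^\alpha$ with $\alpha>1$, and convex polynomials of degree at least two.

### A. The Critical Value

For $0\le x<1$, define
$$\mu(x)=\frac{x}{1-x},\qquad W(x,u)=\frac{x}{(1-x)^2}+{\rm dist}\big(\theta+u-\mu(x),\mathbb Z\big)^2.$$
The motivation is as follows. When $Q\approx x\rho/\delta$, expirations raise $P$ at rate about $x\rho$ and completions lower it at rate about $\rho$. The excess over a threshold is then nearly geometric with mean $\mu(x)$. The quantity $W(x,u)$ is the least mean-square error with which an integer threshold can track the level $\rho+u$.

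For $\gamma\in\mathbb R$, consider the equation
$$2\delta u'(x)=\gamma+u(x)^2-W(x,u(x)).\tag{7}$$
With $u=\tan\omega$, it becomes
$$\omega'=f(x,\omega):=\frac{\sin^2\omega+(\gamma-W(x,\tan\omega))\cos^2\omega}{2\delta}.$$
For each $b<1$, the function $W$ is bounded and Lipschitz on $[0,b]\times\mathbb R$. Hence $f$ extends to a Lipschitz function there. It equals $1/(2\delta)$ at $\omega=\pm\pi/2$, so these levels are crossed only upward.

Let $\omega_\gamma$ be the solution with $\omega_\gamma(0)=-\pi/2$, and let $u_\gamma=\tan\omega_\gamma$. Call $\gamma$ *explosive* if $\omega_\gamma(b)=\pi/2$ for some $b<1$. By comparison, every number above an explosive one is explosive. Define
$$v=v(\theta,\delta)=\inf\{\gamma:\gamma\text{ is explosive}\}.$$
This value satisfies
$$4\pi^2\delta^2\le v\le4\pi^2\delta^2+\pi^2+\tfrac14.\tag{8}$$

For the left inequality, note that $W\ge0$. So for $\gamma>0$, a passage from $-\infty$ to $+\infty$ needs an interval of length at least $2\pi\delta/\sqrt\gamma$.

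For the right inequality, replace $W$ by $x/(1-x)^2+1/4$, which can only delay explosion. The substitution $u=-2\delta\psi'/\psi$ gives
$$-4\delta^2\psi''+x(1-x)^{-2}\psi=(\gamma-\tfrac14)\psi,\qquad\psi(0)=0.$$
By Sturm comparison, $\psi$ vanishes in $(0,b)$ once $\gamma-1/4$ exceeds the lowest Dirichlet eigenvalue on $[0,b]$. The trial function $\sin(\pi x/b)$ bounds that eigenvalue by $4\pi^2\delta^2/b^2+\pi^2/b$. Now let $b\uparrow1$.

### B. Limits of Arbitrary Policies

Put $Z_\rho=P-\rho$ and $X_\rho=\delta(N-\rho)/\rho$.

**Lemma 2.** *Consider policies for which $Z_\rho$ is uniformly integrable. Then $(X_\rho,Z_\rho)$ is tight. In every subsequential limit $(X,Z)$, the variable $X$ has a density on $[0,1)$, and every continuous, piecewise continuously differentiable $H$ on $[0,1]$ satisfies*
$$\mathbb E[ZH(X)]=\delta\,\mathbb EH'(X),\qquad \mathbb E[(Z-H(X))^2\mid X]\ge W(X,H(X)).\tag{9}$$

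*Proof.* We have $X_\rho=\delta Q/\rho+\delta Z_\rho/\rho$ and $\mathbb E[\delta Q/\rho]\le1$. This gives tightness and $X\ge0$.

For bounded smooth $H$ with bounded derivatives, the first relation in (9) is the limit of (2). It implies $|\mathbb EH'(X)|\le K\|H'\|_{L^1}$, so $X$ has a bounded density. The relation then extends by approximation.

Next apply (5) at $k=\rho+z$ to a nonnegative, smooth, compactly supported function of $X_\rho$. The error term is $O(1)$. Dividing by $\rho$ and passing to the limit shows that $p_z=\Pr(Z=z\mid X=x)$ satisfies, almost surely,
$$p_{z+1}\ge xp_z\qquad(z\in\mathbb Z-\theta).\tag{10}$$
Summability forces $x<1$. The numbers $(p_z-xp_{z-1})/(1-x)$ form a probability distribution on $\mathbb Z-\theta$. By telescoping, its convolution with the geometric law $(1-x)x^j$, $j\ge0$, is $p$. This geometric law has mean $\mu(x)$ and variance $x/(1-x)^2$, which gives the second relation in (9). ∎

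### C. An Asymptotically Optimal Policy: Riccati Release

Fix $\gamma>v$. Starting from $u_0=-\rho$ and $x_0=0$, put
$$a_n=\min\Big\{1,\frac{\gamma+u_n^2-W(x_n,u_n)}{2\rho}\Big\},$$
$$u_{n+1}=u_n+a_n,\qquad x_{n+1}=x_n+\frac{\delta}{\rho}(1-a_n).$$
Note that $n=\rho+u_n+\rho x_n/\delta$. The *Riccati Release* policy has threshold curve
$$T(n)=\lfloor\rho+u_n-\mu(x_n)+1/2\rfloor.$$

**Theorem 3.** *Let $C$ be regular, and fix $\delta>0$ and $\theta\in[0,1)$. Then*
$$\lim_{\rho\to\infty}\frac{J^*-C(\rho)}{C''(\rho)/2}=v(\theta,\delta).$$
*For every $\gamma>v$, Riccati Release is well defined for large $\rho$, and the limsup of the same ratio for its cost is at most $\gamma$. In particular, $V^*\to v(\theta,\delta)$.*

*Proof.* The normalized cost of a policy is $\mathbb Eg_\rho(Z_\rho)$, where
$$g_\rho(z)=\frac{C(\rho+z)-C(\rho)-C'(\rho)z}{C''(\rho)/2}.$$
This function is convex and nonnegative. By regularity, it equals $(1+o(1))z^2$ uniformly for $|z|\le\rho^{2/3}$, and it is at most $K(\rho+|z|)^K$ everywhere.

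*Step 1: the lower bound.* Take any sequence of policies whose normalized costs converge to a finite limit. For each $M$ and all large $\rho$, convexity gives $g_\rho(z)\ge M|z|/2$ when $|z|\ge M$. So Lemma 2 applies, and by Fatou's lemma the limiting cost is at least $\mathbb EZ^2$. Taking $H=0$ in (9) gives $\mathbb E[X/(1-X)^2]<\infty$. Hence
$$\Pr(X>b)=o((1-b)^2)\qquad\text{as }b\uparrow1.\tag{11}$$

Let $\gamma<v$, so that $u_\gamma$ is finite on $(0,1)$. We claim that $|u_\gamma(b)|\le K/(1-b)$ for $b\ge1/2$. On $[0,(1+b)/2]$ we have $|\gamma-W|\le K/(1-b)^2$. Thus, for a large constant $K_1$, we have $4\delta u'\ge u^2$ wherever $|u|\ge K_1/(1-b)$. Such a value at $b$ would cause explosion, forward or backward, within distance $4\delta(1-b)/K_1<(1-b)/2$. This is impossible, which proves the claim.

Fix $b$. By continuous dependence in the variable $\omega$, the solution of (7) with $u(0)=-M$ is finite on $[0,b]$ for large $M$. Its value at $b$ tends to $u_\gamma(b)$ as $M\to\infty$. Let $H$ equal this solution on $[0,b]$ and be constant afterward. By (9),
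$$\mathbb EZ^2\ge\mathbb E[2\delta H'(X)-H(X)^2+W(X,H(X))]\ge\gamma\Pr(X\le b)-H(b)^2\Pr(X>b).$$
Let $M\to\infty$ and then $b\uparrow1$. The claim and (11) give $\mathbb EZ^2\ge\gamma$. Hence $\mathbb EZ^2\ge v$.

*Step 2: the recursion follows the equation.* Now let $\gamma>v$, let $b<1$ be its explosion point, and fix $b'\in(b,1)$. As long as $x_n\le b'$,
$$a_n=\min\{1,u_n^2/(2\rho)\}+O(1/\rho).\tag{12}$$
For large $\rho$, we have $a_n\ge1/3$ when $|u_n|\ge\sqrt\rho-1$, and $a_n=1$ when $|u_n|\ge2\sqrt\rho$. So the indices with $|u_n|\le\sqrt\rho$ form an interval, starting at some $n_0$. All other steps together add only $O(\rho^{-1/2})$ to $x_n$.

On this interval, $x_n=\delta(n-n_0)/\rho+O(\rho^{-1/2})$, and Taylor's formula gives
$$\arctan u_{n+1}-\arctan u_n=\frac\delta\rho f(x_n,\arctan u_n)+O(\rho^{-3/2}).$$
The initial angle is $-\pi/2+O(\rho^{-1/2})$. Gronwall's inequality yields
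$$\arctan u_n=\omega_\gamma(x_n)+O(\rho^{-1/2}).\tag{13}$$
Since $\omega_\gamma$ crosses $\pi/2$ at $b$, the interval ends at $x_n=b+o(1)$. Thus $x_n\le b'$ for all $n$, and the policy is well defined. From (12) we also get $|a_n-a_{n-1}|=O(\rho^{-1/2})$.

*Step 3: the tracking error.* Put $D=P-\rho-u_N$, so that $D\ge-K$. Suppose $D\ge3$. Then no event triggers a release. Since $Q=\rho x_N/\delta-D$, we have $\delta Q\le b'\rho$ and $x_N>0$. The latter implies $P\ge\rho-2\sqrt\rho$.

Expirations, arrivals and completions then change $D$ by $1$, $-a_N$ and $-(1-a_{N-1})$ respectively. For a small fixed $\beta>0$, the drift of $e^{\beta D}$ is therefore at most
$$\rho e^{\beta D}\big[-\beta(1-b')+K\beta^2+o(1)\big]\le-c\rho e^{\beta D}.$$
When $D<3$, the drift is at most $K(\rho+P+\delta Q)$, whose mean is $O(\rho)$. The mean drift is zero, so $\mathbb Ee^{\beta D}\le K$. By (4),
$${\rm Var}\,P\le\gamma+\mathbb E[D^2-W(x_N,u_N)]\le K.\tag{14}$$

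*Step 4: the limit of (14).* Lemma 2 applies, and $u_N=Z_\rho-D$ is tight. By (13), every subsequential limit has $X\in(0,b)$, and $(x_N,u_N,Z_\rho)$ converges to $(X,u_\gamma(X),Z)$.

Rounding ties occur on a null set of $x$. Indeed, fix $w$ with $\theta+w\in\mathbb Z+1/2$. At almost every point of $\{u_\gamma-\mu=w\}$ we have $u_\gamma'=\mu'$, and (7) becomes
$$2\delta(1+\mu)^2=\gamma+w^2+(2w-1)\mu-\tfrac14.$$
This has at most two solutions $\mu$.

Near any other point $x\in(0,b)$, for large $\rho$, the threshold $T(n)-\rho$ equals a constant $t$. This constant is the point of $\mathbb Z-\theta$ nearest to $u_\gamma(x)-\mu(x)$. There $Z_\rho\ge t$, and no release occurs at $P\ge\rho+t$. Hence (10) holds with equality for $z\ge t$.

So, given $X$, the variable $Z-t$ is geometric, and $\mathbb E[(Z-u_\gamma(X))^2\mid X]=W(X,u_\gamma(X))$. By Step 3, $D^2$ is uniformly integrable. Thus (14) gives $\limsup{\rm Var}\,P\le\gamma$.

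*Step 5: regular costs.* For even $j$, take $H(n)=u_n^{j-1}$ in (2). Hölder's inequality gives
$$\|u_N\|_j^j\le\|D\|_j\|u_N\|_j^{j-1}+K_j\rho(1+\|u_N\|_j)^{j-2}.$$
Hence $\|Z_\rho\|_j\le K_j\sqrt\rho$ for every $j$. The event $|Z_\rho|>\rho^{2/3}$ therefore contributes $o(1)$ to $\mathbb Eg_\rho(Z_\rho)$. Its complement contributes at most $(1+o(1)){\rm Var}\,P$. This proves the bound $\gamma$, and letting $\gamma\downarrow v$ completes the proof. ∎

Letting $\gamma$ decrease to $v$ sufficiently slowly with $\rho$ gives one family of policies that attains the limit.

## V. Scheduling with Long Deadlines

Now fix $\rho\ge1$ and a strictly convex $C$, and let $\delta\to0$. Put
$$m=\lceil\rho\rceil,\qquad\zeta=\frac{m-1}\rho,\qquad\Delta=C(m+1)-2C(m)+C(m-1).$$
Let $h$ be $C$ minus the affine function that agrees with it at $m-1$ and $m$. Then $G:=J-\bar C(\rho)=\mathbb Eh(P)$. We have $h(m+1)=\Delta$ and $h(k)\ge\Delta(k-m)^+$. Also, $h(k)\ge c(1+k)$ for integers $k\ge0$ outside $\{m-1,m\}$. By (1), for every $j$,
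$$\mathbb E[N^j;\ \delta N>\rho+1]=O(\delta).\tag{15}$$

### A. The Reserve Release Policy

For an integer $B\ge m-1$, *Reserve Release* uses the staircase
$$T(n)=\min\{n,m-1\}\quad(n\le B),\qquad T(n)=m\quad(n>B).$$
The choice $B=m-1$ is CR with threshold $m$.

**Lemma 3.** *Under Reserve Release, with constants independent of $B$ and of small $\delta$:*

1. $\mathbb E[P^j;P\ge m+2]\le K_j(r_{m+2}+\delta)$ *for every $j\ge0$.*
2. $\mathbb E[P;P\ge m,N\le B]\le\delta\,\mathbb EQ$.
3. $\Pr(P\le m-2)\le K(\zeta^B+\delta)$ *if $m\ge2$.*

*Proof.* For $k\ge m$, relation (5) gives $(k+1)r_{k+1}=\delta\,\mathbb E[Q;P=k]$. Together with (15), this gives, for $j\ge1$,
$$\mathbb E[P^j;P\ge m+3]\le(\rho+1)\,\mathbb E[(P+1)^{j-1};P\ge m+2]+K_j\delta.$$
Since $\rho+1<m+3$, the case $j=1$ yields $\Pr(P\ge m+2)\le K(r_{m+2}+\delta)$. Induction on $j$ proves the first claim.

Next consider $Yz^Q$ for $0<z\le1$. Only expirations increase it, and a completion with $P\ge m$ and $N\le B$ lowers it by $z^Q$. Hence
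$$\mathbb E[Pz^Q;P\ge m,N\le B]\le\delta\,\mathbb E\big[Q\big((Y+1)z^{Q-1}-Yz^Q\big)\big].$$
Taking $z=1$ proves the second claim.

For $z=\zeta$, the right side is $O(\delta)$, because $Q\zeta^{Q-1}$ is bounded and $\mathbb EY\le\rho$. Thus $\epsilon_n=\mathbb E[P;P\ge m,N=n]$ satisfies $\sum_{n\le B}\zeta^n\epsilon_n\le K\delta$. By (3), $q_{n-1}\le\zeta q_n+\epsilon_n/\rho$. Iterating gives $\zeta^kq_k\le\zeta^B+K\delta$ for $k\le B$. Since $P\le m-2$ implies $N\le m-2$, the third claim follows. ∎

### B. The Exact Rate of Convergence

**Theorem 4.** *Fix $\rho\ge1$ and a strictly convex $C$ of polynomial growth. As $\delta\to0$,*
$$J^*-\bar C(\rho)\sim\begin{cases}\dfrac{\Delta\,\theta}{(m+1)\ln(1/\zeta)}\;\delta\ln\dfrac1\delta,&\rho\notin\mathbb Z,\\[3mm]\Delta\sqrt{\dfrac{2m\,\delta}{\pi(m+1)}},&\rho=m.\end{cases}$$
*Reserve Release attains these asymptotics with $B=\lceil\ln\delta/\ln\zeta\rceil$, or with $B=0$ if $\rho=1$.*

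*Proof.* *Non-integer load, lower bound.* We may assume $G\le K\delta\ln(1/\delta)$. Then $r_m=\theta+O(G)$ and $q_0\le KG$. By (3), $(m-1)q_n\le\rho q_{n-1}+KG$, so $\Pr(N\le n)\le KG\zeta^{-n}$.

For fixed $\varepsilon\in(0,1)$ and $n=\lfloor(1-\varepsilon)B\rfloor$, this probability tends to zero. By (5),
$$G\ge\Delta r_{m+1}\ge\frac{\Delta\delta}{m+1}\mathbb E[Q;P=m]\ge\frac{\Delta\delta}{m+1}(n-m)(\theta-o(1)).$$
Now let $\varepsilon\downarrow0$.

*Non-integer load, upper bound.* By (2), $\mathbb E[(P-\rho)(N-B)]=\rho$. Under Reserve Release, the integrand is at least $(1-\theta)(N-B)$ when $N>B$. When $N\le B$, it is at least $-BP\,\mathbf 1\{P\ge m\}$. Lemma 3 gives
$$(1-\theta)\,\mathbb E(N-B)^+\le\rho+B\delta\big(B+\mathbb E(N-B)^+\big),$$
so $\mathbb E(N-B)^+\le K$. Hence $(k+1)r_{k+1}\le\delta(Br_k+K)$ for $k\ge m$. In particular, $r_{m+2}=O(\delta)$.

Also, $r_m\le\mathbb E(P-m+1)^+=\theta+O(\delta)$ by Lemma 3. The same lemma now gives
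$$G=\Delta r_{m+1}+O(\delta)\le\frac{\Delta\theta\,\delta B}{m+1}+O(\delta).$$

*Integer load, lower bound.* Put $I=\mathbb E(P-m)^+=\mathbb E(m-P)^+$, so that $G\ge\Delta I$. As in Stein's method for the half-normal law, we use the Mills ratio
$$\varphi(y)=\int_0^\infty e^{-yt-t^2/2}\,dt,\qquad y\ge0.$$
It satisfies $\varphi(0)=\sqrt{\pi/2}$, $-1\le\varphi'<0$ and $y\varphi-\varphi'=1$, and $\varphi''$ is bounded.

Let $\sigma=\sqrt{m(m+1)/\delta}$, $y=N/\sigma$ and $H(N)=\varphi(y)$. Relation (2) gives
$$\mathbb E[(P-m)H]=\frac m\sigma\,\mathbb E\varphi'(y)+O(\delta).$$
Since $y\varphi(y)\le1$ and $\Pr(P\ne m)\le2I$, relation (5) at $k=m$ gives
$$\mathbb E[H;P=m+1]=\frac m\sigma\,\mathbb E[y\varphi(y)]+\frac R{m+1}+O(\delta+I/\sigma).$$
Subtracting the first relation from the second, we obtain
$$\mathbb E[(m-P)^+H]=\frac m\sigma+\frac R{m+1}+\mathbb E[(P-m)H;P\ge m+2]+O(\delta+I/\sigma).\tag{16}$$
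The left side is at most $\varphi(0)I$. Therefore, uniformly over policies,
$$I\ge(1-o(1))I_0,\qquad I_0:=\frac{m}{\sigma\varphi(0)}=\sqrt{\frac{2m\delta}{\pi(m+1)}}.$$

*Integer load, upper bound.* Consider Reserve Release with any $B=O(\ln(1/\delta))$. Then $R=0$, and $P<m$ implies $N\le B$. So the left side of (16) is at least $(\varphi(0)-B/\sigma)I$. By (5) and (2),
$$r_{m+2}\le\delta\,\mathbb E[(P-m)^+N]=\delta\big(m+\mathbb E[(m-P)^+N]\big)\le\delta m(1+B).$$
By Lemma 3, the terms from $P\ge m+2$ are $o(\sqrt\delta)$. Hence
$$I\sim I_0,\qquad G=\Delta I+\mathbb E[h(P);P\le m-2]+o(\sqrt\delta).\tag{17}$$
For the stated choice of $B$, the middle term of $G$ is $O(\delta)$ by Lemma 3. ∎

## VI. The Performance of Controlled Release

**Theorem 5.** *Let the threshold of CR be chosen optimally for each $\rho$ and $\delta$. In the first two claims, let $C$ be strictly convex and of polynomial growth.*

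1. *For fixed non-integer $\rho>1$, we have $\liminf_{\delta\to0}(J_{\rm CR}-J^*)>0$.*
2. *For a fixed integer $\rho=m\ge2$,*
$$\lim_{\delta\to0}\frac{J_{\rm CR}-C(m)}{J^*-C(m)}=1+\frac1\Delta\sum_{n=0}^{m-2}\frac{(m-1)!}{n!\,m^{m-n}}\,h(n)>1.$$
3. *For fixed $\delta>0$, there is $c>0$ such that $V_{\rm CR}\ge c\ln^2\rho$ for all large $\rho$.*

*Proof.* Fix $\rho>1$. If $P_0>\rho$, then (3) gives $q_n\le\rho q_{n-1}/\min\{n,\lfloor\rho\rfloor+1\}$. Thus $q_0\ge c$, and $G\ge c\,h(0)>0$.

Suppose next that $P_0\le m-1$ and that $G\to0$ along a sequence $\delta\to0$. Then $r_m\to\rho-m+1>0$. By (5), $\delta\,\mathbb E[N;P=m]\to0$. By (15), also $\delta\,\mathbb E[N(1+P);P\notin\{m-1,m\}]\to0$. Since $\delta\,\mathbb E[(P-\rho)N]=\delta\rho$, it follows that $\delta\,\mathbb E[N;P=m-1]\to0$. But no release occurs at $P=m-1$, so
$$mr_m=\delta\,\mathbb E[Q;P=m-1]\to0,$$
a contradiction. For non-integer $\rho$, these two cases cover all thresholds. With Theorem 4, this proves the first claim.

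For $\rho=m$, only $P_0=m$ remains, and (17) applies. Here $P=N$ when $N\le m$, so (3) makes $q_n$ proportional to $m^n/n!$ in that range. Hence $I=\sum_{n<m}(m-n)q_n=mq_m$, and $q_n=I\,(m-1)!/(n!\,m^{m-n})$. Substitution in (17) proves the second claim.

For the third claim, put $\ell=\lfloor\varepsilon\ln\rho\rfloor$ and $k_0=\lfloor\rho\rfloor-4\ell$, where $\varepsilon>0$ is small and depends only on $\delta$. If $P_0\le k_0$, then (5) and (1) give, for $k\ge k_0$,
$$(k+1)r_{k+1}\le\rho r_k+\delta\,\mathbb E(Q-\rho/\delta)^+\le\rho r_k+\sqrt{\rho\delta}.$$
Thus $r_{k+1}\le r_k+K\rho^{-1/2}$, and
$$\Pr(|P-\rho|\le\ell)\le\Pr(|P-\rho+3\ell|\le\ell)+o(1).$$
The two events are disjoint, so $V\ge(1/2-o(1))\ell^2$.

If $P_0>k_0$, then $q_n$ is proportional to $\rho^n/n!$ for $n\le k_0$, and $q_n\le(\rho/k_0)q_{n-1}$ afterward. For small $\varepsilon$, this gives $q_n\le\rho^{1/4}q_{k_0}$ for all $n\le2\rho(1+1/\delta)$. By (1), these states have total probability at least $1/2$. Hence $q_{k_0}\ge c\rho^{-5/4}$. For $k_0-\sqrt\rho\le n\le k_0$ we have $q_n\ge cq_{k_0}$, and $P=N$ in these states. Therefore $V\ge c\rho^{3/2}q_{k_0}\ge c\rho^{1/4}$. ∎

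## VII. Discussion

In the model of [1], scheduling is effective even when deadlines are only comparable to durations. It reduces the variance of consumption from $\rho$ to a quantity bounded independently of the load. By (8), the large-load limit of the least variance lies between $4\pi^2\delta^2$ and $4\pi^2\delta^2+11$. A fixed threshold cannot keep the variance bounded. If it is close to the mean load, the waiting stock runs out too often. If it is far below the mean, expirations spread consumption over a wide range.

Several questions remain open. We have not optimized the constants in Theorem 2, and the limits in Theorems 3 and 4 are not claimed to be uniform in the parameter held fixed. Apart from (6), our lower bounds use the fact that durations and deadlines are not observed in advance, and a controller that is told them may do better. Unequal power requirements and non-exponential distributions are also outside the present results.
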